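# Intercausal Reasoning with Many Observed Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Product synergy II fixes the sign of the dependence between two causes of one observed effect. We prove that it also fixes the sign in networks with any number of observed effects and any number of loops. If all trails between two groups of variables have the same sign, then increasing functions of the two groups are correlated with that sign. The theorem covers effects with arbitrarily many competing causes, arbitrary effects with at most three causes, and binary intermediate nodes. The rule can be evaluated in polynomial time and is complete for two-layer networks. The proof rests on a negative counterpart of the FKG inequality: pairwise negative product synergy implies negative association, and one cause can explain away at most one other cause in expectation.

## 1 INTRODUCTION

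Observing an effect makes its causes dependent, and observing several effects lets this dependence travel. Suppose that a patient has a fever and a cough. Evidence for a kidney infection accounts for the fever and makes influenza less likely. This leaves the cough unexplained, so asthma becomes more likely. Two steps of explaining away have produced a positive dependence between diseases with no common symptom. Is the argument still valid when the symptoms share many possible causes, each of which explains away the others?

Druzdzel and Henrion (1993a) identified the condition needed at a single effect whose other causes are uninstantiated, and called it *product synergy II*. Their aim was intercausal reasoning in arbitrary belief networks. In a companion paper (1993b) they proposed multiplying signs along trails and comparing the results across trails. This scheme was refined by Renooij, van der Gaag and Parsons (2002) and by van Kouwen, Renooij and Schot (2009). It is usually justified by the symmetry, transitivity and composition of directed influences (Wellman, 1990). Those properties do not describe the causes of observed effects that lie on common loops. Carter (2022) has also shown that symmetry fails for non-binary variables. We know of no earlier proof that product synergy II makes the trail rule correct in the presence of such loops.

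We give a proof that allows any graph, multiply valued causes, and queries about groups of variables. Its one restriction concerns the pattern of signs inside an individual table (Definition 4).

The result is a correlation inequality outside the reach of the classical ones. The FKG inequality (Fortuin, Kasteleyn & Ginibre, 1971) requires all interactions to be positive, which no reordering of values can achieve for three competing causes. For a pair of variables, self-avoiding walk expansions give the sign when the interactions are binary and pairwise (Weitz, 2006) or are OR constraints (Liu & Lu, 2015). They rely on the special form of those interactions.

On the negative side, Pemantle (2000) asked for an easily checked counterpart of the FKG condition. Negative association is known for strongly Rayleigh measures (Borcea, Brändén & Liggett, 2009). It is also known under pairwise hypotheses combined with a fixed number of ones (Feder & Mihail, 1992; Fang & Ma, 2026) or with near exchangeability (Borcea et al., 2009; Kahn & Neiman, 2010). We show that product synergy II is a sufficient condition that needs none of these assumptions.

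Every variable takes values in a finite ordered set, which is $\{0,1\}$ in the binary case. To *reverse* a variable is to reverse this order. Monotonicity is meant in the weak sense. A *field* is a positive function of the form $\pi(x)=\prod_j\pi_j(x_j)$. For a finite measure $\mu$ we write $\mu(F)=\sum_x\mu(x)F(x)$, and $F\mu$ is $\mu$ reweighted by $F$. Expectations and covariances refer to the normalized measure.

Section 2 defines signed networks, and Section 3 shows the difficulty caused by several observed effects. Section 4 states the results, and Section 5 applies them to Noisy-OR and related gates. The proofs are in the appendix.

## 2 SIGNED NETWORKS

A *gate* is a non-negative function of some variables, called its arguments. The main example is the likelihood of an observed effect as a function of its uninstantiated causes. The first definition restates that of Druzdzel and Henrion (1993a).

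**Definition 1 (product synergy II)** *Let $a$ and $b$ be arguments of a gate $L$, and let $x$ range over the joint values of its other arguments. The pair $\{a,b\}$ is negative in $L$ if, for every weight $\omega\ge0$, the table $T(a,b)=\sum_x\omega(x)L(a,b,x)$ satisfies*

$$T(a_1,b_1)T(a_2,b_2)\le T(a_1,b_2)T(a_2,b_1)$$

*for all $a_1>a_2$ and $b_1>b_2$. The pair is positive if the opposite inequality always holds.*

The sign of a pair survives fixing or averaging other arguments, discarding values, and multiplying by a field. Reversing one member of the pair changes the sign.

**Definition 2 (signed network)** *A signed network consists of variables, a prior for each variable, and gates. Its distribution is proportional to the product of all priors and gates, which must not vanish identically. In each gate, every pair of arguments has a label $\sigma\in\{+,-,?\}$. The labels $+$ and $-$ assert Definition 1, and such pairs are called signed. The label $?$ asserts nothing.*

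The *graph* of the network joins each gate to its arguments.

**Definition 3 (trail)** *A trail is a path between two variables in the graph that repeats no variable and no gate. Each gate on it contributes the label of the pair through which the path enters and leaves. The sign of the trail is the product of these labels, and is ambiguous if any of them is $?$. A trail consisting of one variable is positive.*

**Definition 4 (admissible network)** *A gate is competitive if its signed pairs are exactly the pairs within some set of arguments, and there are $\delta_i=\pm1$ with $\sigma(i,j)=-\delta_i\delta_j$ on that set. A gate is a star if some argument, its center, belongs to every signed pair. A network is admissible if each gate is competitive, is a star, or has at most three arguments.*

A competitive gate describes causes that all explain each other away, once preventive causes have been reversed.

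To turn a belief network into a signed network, keep only the observed and queried nodes and their ancestors, and substitute the observed values. Each observed node gives a gate labeled by its product synergies.

The table of an uninstantiated binary node $v$ gives a star with center $v$, in which $v$ and a parent are labeled by the parent's qualitative influence. This label is valid because, in Definition 1, $T(1,b)$ is monotone in the parent $b$ and $T(0,b)+T(1,b)$ is constant. Pairs of parents of $v$ are labeled $?$.

## 3 SEVERAL OBSERVED EFFECTS

Let $a,x,y,b$ be independent binary causes, each with prior $1/2$. One effect has causes $a,x,y$, and another has causes $x,y,b$. Both are observed, and all pairs in both gates are negative. There are two trails from $a$ to $b$, one through $x$ and one through $y$, and both are positive.

It is tempting to argue that $a$ lowers $x$ and $y$, and that lowering these raises $b$. The first half of this argument is false. Let the second gate be $x\vee y\vee b$, and consider two first gates, both consistent with the labels:

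| First gate | $Pr(y{=}1\mid a{=}0)$ | $Pr(y{=}1\mid a{=}1)$ | $Pr(b{=}1\mid a{=}0)$ | $Pr(b{=}1\mid a{=}1)$ |
|---|---|---|---|---|
| $a\vee x\vee y$ | 2/3 | 4/7 | 1/2 | 4/7 |
| $a\vee x$ | 1/2 | 4/7 | 1/2 | 4/7 |

In the second row, $a$ lowers $x$, which raises $y$ through the other effect. The labels therefore determine the direction of change of neither $y$ nor, by symmetry, $x$. Treating intercausal links as ordinary arcs does not help, since the chain $a,x,y,b$ is negative.

Nevertheless, we will show that $a$ never lowers $b$, whatever the gates and priors. The proof cannot pass a sign from each variable to the next.

## 4 THE TRAIL RULE

### 4.1 TESTING PRODUCT SYNERGY

For $a_1>a_2$ and $b_1>b_2$, and for joint values $x,x'$ of the other arguments, put

$$D_{xx'}=L(a_1,b_1,x)L(a_2,b_2,x')-L(a_2,b_1,x)L(a_1,b_2,x').$$

The pair $\{a,b\}$ is negative exactly when each matrix $-\mathbf D$ is half positive semi-definite, or *copositive*. Druzdzel and Henrion (1993a) suggested a heuristic test, based on their conjecture that every such matrix is the sum of a positive semi-definite and a non-negative matrix. That statement is true up to order four and false from order five (Diananda, 1962; Hall & Newman, 1963). The matrices $\mathbf D$ nevertheless have a simple exact test.

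**Theorem 1 (two contexts suffice)** *The pair $\{a,b\}$ is negative if and only if, for all $a_1>a_2$, $b_1>b_2$, $x$ and $x'$,*

$$D_{xx}\le0\qquad\text{and}\qquad D_{xx'}+D_{x'x}\le2\sqrt{D_{xx}D_{x'x'}}.$$

This is closely related to the pairwise criterion of Quah and Strulovici (2012) for aggregating single crossing functions. It shows that the labels can be verified in time polynomial in the size of the table.

### 4.2 ALLOCATION NETWORKS

Variables are *negatively associated* if $\mathrm{Cov}(f,h)\le0$ whenever $f$ and $h$ are increasing functions of disjoint sets of them (Joag-Dev & Proschan, 1983).

**Definition 5 (allocation network)** *Take gates on pairwise disjoint sets of binary variables, with every pair negative in every gate. Match some variables in disjoint couples $(x,x')$, whose members belong to different gates. An allocation network is the product of these gates and a field, restricted to $x+x'=1$ for every couple. The unmatched variables are called free.*

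A couple can be viewed as an item awarded to exactly one of two gates. The couples may form arbitrary loops.

**Theorem 2 (negative association)** *The free variables $y_1,\dots,y_r$ of an allocation network are negatively associated. Moreover, for every non-constant $y_i$,*

$$\sum_{j\ne i}\big[Pr(y_j=1\mid y_i=0)-Pr(y_j=1\mid y_i=1)\big]\le1.\qquad(1)$$

Inequality (1) is a numerical consequence of purely qualitative assumptions. Confirming one cause, as opposed to ruling it out, lowers the expected number of other causes by at most one. This bound is what lets us pass from single causes to groups.

### 4.3 INTERCAUSAL REASONING ALONG TRAILS

Our main result is the following.

**Theorem 3 (trail rule)** *Let $I$ and $J$ be sets of variables in an admissible network. Let $f$ and $h$ be increasing functions of $I$ and $J$ respectively. If every trail from $I$ to $J$ is positive, then $\mathrm{Cov}(f,h)\ge0$. If every such trail is negative, then $\mathrm{Cov}(f,h)\le0$.*

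Take $I=\{a\}$ and concentrate the prior of $a$ on two values. In the positive case, the theorem then says that raising $a$ raises the joint distribution of $J$ in first-order stochastic dominance.

Product synergy II cannot be weakened here. An arbitrary weight $\omega$ is itself a gate with no signed pairs, so Definition 1 is a special case of the conclusion. The condition on trails cannot be weakened either.

**Theorem 4 (completeness and complexity)** *Fix the graph and labels of an admissible network, and two distinct variables $a,b$. If some trail between them is negative or ambiguous, then some priors and gates with these labels give $\mathrm{Cov}(a,b)<0$. Whether all trails between them are positive can be decided in polynomial time.*

After scaling, any gate is the likelihood of an observed effect. For admissible two-layer belief networks, Theorems 3 and 4 therefore say exactly which signs between causes follow from the labels.

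## 5 NOISY-OR AND SUBADDITIVE GATES

Suppose that a gate is increasing and has negative additive synergy for every pair:

$$L(a_1,b_1,x)+L(a_2,b_2,x)\le L(a_1,b_2,x)+L(a_2,b_1,x).$$

Both properties pass to the table $T$ of Definition 1. Writing $T_{ij}=T(a_i,b_j)$, we get

$$T_{12}T_{21}-T_{11}T_{22}\ \ge\ (T_{12}-T_{22})(T_{21}-T_{22})\ \ge\ 0.$$

Every pair is therefore negative. (For the relation between the two synergies at fixed $x$, see Wellman and Henrion, 1993.)

A leaky Noisy-OR finding observed to be present gives a gate of this kind. A finding observed to be absent factorizes into the priors. Hence, in a two-layer Noisy-OR network, only the present findings matter. Two groups of diseases are positively correlated if every trail between them crosses an even number of present findings. They are negatively correlated if every trail crosses an odd number.

For a single gate, Theorems 2 and 3 give the announced counterpart of the FKG inequality.

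**Corollary 1 (negative FKG inequality)** *If every pair of arguments of a probability mass function passes the test of Theorem 1, then the distribution is negatively associated under every field. In the binary case it also satisfies (1).*

For example, let $F\not\equiv0$ be any non-negative, increasing, submodular set function. A random set with $Pr(S)\propto F(S)\prod_{j\in S}\lambda_j$, where $\lambda_j>0$, is negatively associated. Such measures need not be strongly Rayleigh. For the OR of three variables, the size of $S$ has generating polynomial proportional to $(1+z)^3-1$, which has non-real zeros.

## 6 CONCLUSION

Product synergy II was designed for one observed effect. We have shown that it supports intercausal reasoning across any number of interlocking effects, and for groups of causes. It is also a checkable sufficient condition for negative association.

Two cases remain outside the result. First, we have not proved the trail rule for non-admissible gates, such as an effect with four mutually reinforcing causes. We know of no counterexample. Second, we treat a passage between two parents of an uninstantiated node as ambiguous. We therefore do not exploit the conditions for indirect evidence given by Druzdzel and Henrion (1993a), or the blocking of such passages at ancestors of the query that have no observed descendant.

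## APPENDIX: PROOFS

**Theorem 1 (two contexts suffice)** *A pair is negative if and only if $D_{xx}\le0$ and $D_{xx'}+D_{x'x}\le2\sqrt{D_{xx}D_{x'x'}}$ always hold.*

**Proof:** The determinant of $T$ on the chosen values is $\omega^T\mathbf D\omega$. The stated inequalities say that it is non-positive whenever $\omega$ has at most two non-zero entries.

The determinant is positive if and only if, for some $\lambda>0$,

$$T(a_1,b_2)-\lambda T(a_2,b_2)<0<T(a_1,b_1)-\lambda T(a_2,b_1).$$

For fixed $\lambda$, these two differences form a point of the plane that depends linearly on $\omega$. By Carathéodory's theorem for cones, the same point arises from a weight with at most two non-zero entries. □

**Lemma 1 (smoothing)** *A non-zero gate on binary variables is a limit of strictly positive gates with the same labels.*

**Proof:** Let $L_\epsilon(x)=\sum_{x'}\epsilon^{d(x,x')}L(x')$, where $d$ is Hamming distance and $0<\epsilon<1$. Each table of $L_\epsilon$ in Definition 1 has the form $\mathbf M T\mathbf M$, where $T$ is such a table of $L$ and $\mathbf M=\begin{pmatrix}1&\epsilon\\ \epsilon&1\end{pmatrix}$. The sign of the determinant is preserved. □

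**Lemma 2 (certificate)** *Let $L(a,x)$ be a strictly positive gate on binary variables in which every pair $\{a,x_j\}$ is negative.*

*(i) For each $\lambda>0$ there are a field $\pi$ and a decreasing real function $k$ with $L(1,x)-\lambda L(0,x)=\pi(x)k(x)$.*

*(ii) Let $\mu$ be a non-zero measure on variables that include $x$ but not $a$. There are a field $\pi(x)$, a decreasing $k(x)$ and $C>0$ such that, for every function $h$ of those variables,*

$$\mathrm{Cov}_{L\mu}(a,h)=C\,\mathrm{Cov}_{\pi\mu}(k,h).$$

**Proof:** (i) Put $V(x)=L(1,x)-\lambda L(0,x)$ and fix $j$. For each joint value of the other coordinates, form the vector $(V|_{x_j=0},V|_{x_j=1})$. A non-negative combination of these vectors with weight $\omega\ne0$ has coordinates

$$T(0,i)(r_i-\lambda),\qquad r_i=T(1,i)/T(0,i),\qquad i=0,1.$$

Since the pair is negative, $r_1\le r_0$. The cone generated by the vectors therefore misses the segment from $(-1,0)$ to $(0,1)$.

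The cone is closed, so some linear functional is non-positive on it and positive on the segment. This gives $\kappa_j>0$ with $V|_{x_j=1}\le\kappa_jV|_{x_j=0}$ everywhere. Take $\pi(x)=\prod_j\kappa_j^{x_j}$ and $k=V/\pi$.

(ii) Apply (i) with $\lambda=\mu(L(1,\cdot))/\mu(L(0,\cdot))$. Then $\mu(\pi k)=0$, and under $L\mu$,

$$E[h\mid a=1]-E[h\mid a=0]=\frac{\mu(\pi kh)}{\mu(L(1,\cdot))}.$$

The two sides are positive multiples of the two covariances. □

**Theorem 2 (negative association)** *The free variables of an allocation network are negatively associated and satisfy (1).*

**Proof:** Inequality (1) is equivalent to $\mathrm{Cov}(y_i,\sum_jy_j)\ge0$. Call a random binary vector *regular* if, under every field, it is negatively associated and satisfies these covariance inequalities.

Regularity is preserved by conditioning on coordinates, which is a limit of fields. It is also preserved by independent unions, since negative association is (Joag-Dev & Proschan, 1983). A vector $(v,1-v)$ is regular.

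By Lemma 1 we may assume that all gates are strictly positive, and we absorb the field into them. We show that the free variables are regular by induction on the number of gates. The case of no gates is trivial.

Fix a free variable $a$. Let $L(a,x)$ be its gate, with $x=(x_1,\dots,x_n)$. Let $y$ be the vector of all other free variables, which may include some $x_j$, and let $N$ be their sum. The distribution of $(a,x,y)$ is proportional to $L(a,x)\mu(x,y)$, where $\mu$ comes from the other gates and the couples. Every value of $x$ has positive weight under $\mu$.

The vector $(1-x,y)$ is regular under $\mu$. Indeed, if $x_j$ is matched, then $1-x_j$ is its partner, which is free in the network without $L$. If $x_j$ is free, it contributes the independent vector $(1-x_j,x_j)$. Consequently, under $\mu$ multiplied by any field on $x$:

- **(P1)** $\mathrm{Cov}(k(x),h(y))\le0$ for decreasing $k$ and increasing $h$, also after conditioning on any $x_j$.
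- **(P2)** $E[k\mid x_j=1]\ge E[k\mid x_j=0]$ for every decreasing function $k$ of the other coordinates of $x$.
- **(P3)** $E[N\mid x_j=1]-E[N\mid x_j=0]\le1$.

*Step 1: one variable against a group.* Lemma 2(ii) and (P1) give

$$\mathrm{Cov}(a,h(y))\le0\quad\text{for every increasing }h.\qquad(2)$$

*Step 2: inequality (1).* For $1\le j\le n+1$, obtain $A_j$ from $L$ by setting $a,x_1,\dots,x_{j-1}$ to 0, and obtain $B_j$ by setting them to 1. We claim that for every field $\rho$ on $x$,

$$E_{A_j\rho\mu}N-E_{B_j\rho\mu}N\le1.\qquad(3)$$

The case $j=1$, $\rho=1$ is (1). For $j=n+1$, both functions are constant and the left side is zero. We deduce the claim for $j$ from the claim for $j+1$.

Put $\nu=\rho\mu$. Let $A$ and $B$ be the multiples of $A_j$ and $B_j$ with $\nu(A)=\nu(B)=1$. A superscript will denote the value substituted for $x_j$, leaving a function of $z=(x_{j+1},\dots,x_n)$. For $\lambda>0$,

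$$\begin{aligned}A&=\lambda^{x_j}A^0+R, & R&=x_j(A^1-\lambda A^0),\\ B&=\lambda^{x_j-1}B^1+R', & R'&=(1-x_j)(B^0-B^1/\lambda).\end{aligned}\qquad(4)$$

The difference $\nu(R)-\nu(R')$ tends to $+\infty$ as $\lambda\to0$ and to $-\infty$ as $\lambda\to\infty$. Choose $\lambda$ so that $\nu(R)=\nu(R')$, and call the common value $m$.

The first terms in (4) are positive multiples of $\lambda^{x_j}A_{j+1}$ and $\lambda^{x_j}B_{j+1}$, and each has mass $1-m>0$. By (3) for $j+1$ with the field $\lambda^{x_j}\rho$, they contribute at most $1-m$ to $\nu(AN)-\nu(BN)$.

For the remaining terms, apply Lemma 2(i) to $L$ with this $\lambda$ and with $x_j$ as the distinguished argument. In the resulting decreasing function, set $a,x_1,\dots,x_{j-1}$ all to 0 or all to 1. This gives decreasing functions $k_0(z)\ge k_1(z)$. Let $\pi(z)$ be the part of the resulting field that depends on $z$. Then $R$ is a positive multiple of $x_j\pi k_0$, and $R'$ is a negative multiple of $(1-x_j)\pi k_1$.

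Let $E_i$ denote expectation under $\pi\nu$ given $x_j=i$. There are constants $C,C'>0$ such that, for every $F$,

$$\nu(RF)=C\,E_1[k_0F],\qquad \nu(R'F)=-C'E_0[k_1F].$$

By (P2),

$$m/C=E_1k_0\ge E_0k_0\ge E_0k_1=-m/C',$$

so $m\ge0$. By (P1), $\nu(RN)\le mE_1N$ and $\nu(R'N)\ge mE_0N$. By (P3), these terms contribute at most $m$. The total is at most $(1-m)+m$, which proves (3).

*Step 3: two groups.* We use the conditioning argument of Feder and Mihail (1992), with (1) in place of their assumption that the number of ones is fixed. Steps 1 and 2 apply to all allocation networks with the present number of gates, including those obtained by fixing free variables.

Let $h$ be an increasing function of a set $J$ of free variables, and let $f$ be an increasing function of the others. Put $N_J=\sum_{i\in J}y_i$. We show by induction on $|J|$, for all these networks, that

$$\mathrm{Cov}(N_J,h)\ge0\qquad\text{and}\qquad\mathrm{Cov}(f,h)\le0.$$

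For $|J|\le1$, the first inequality is trivial and the second follows from (2). Otherwise put $\gamma_i=\mathrm{Cov}(y_i,h)$ and choose $j\in J$ with $\gamma_j$ largest. For any function $g$,

$$\mathrm{Cov}(g,h)=E\,\mathrm{Cov}(g,h\mid y_j)+\frac{\mathrm{Cov}(g,y_j)}{\mathrm{Var}(y_j)}\gamma_j.\qquad(5)$$

Take $g=N_J$. The first term is non-negative by induction, and the coefficient $\theta$ of $\gamma_j$ lies in $[0,1]$ by (1) and (2). Hence $\sum_{i\in J}\gamma_i\ge\theta\gamma_j$.

If $\gamma_j<0$, the left side would be at most $2\gamma_j<\theta\gamma_j$. So $\gamma_j\ge0$, and $\mathrm{Cov}(N_J,h)\ge0$. Finally take $g=f$. Both terms in (5) are non-positive, by induction and by (2). □

**Theorem 3 (trail rule)** *In an admissible network, if all trails from $I$ to $J$ are positive (negative), then increasing functions of $I$ and $J$ have non-negative (non-positive) covariance.*

**Proof:** We show that a minimal counterexample consists of an allocation network between two further gates, which contradicts Theorem 2.

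*Reduction to two variables.* Rescale $f$ and $h$ to take values in $(0,1)$. Add binary variables $a,b$ with uniform priors, and two star gates expressing $Pr(a=1\mid I)=f$ and $Pr(b=1\mid J)=h$. Then $\mathrm{Cov}(a,b)=\mathrm{Cov}(f,h)$. In the negative case, reverse $b$. It suffices to rule out a *counterexample*: an admissible network with binary $a\ne b$ in which all trails from $a$ to $b$ are positive and $\mathrm{Cov}(a,b)<0$.

We will twice use a reweighting in the spirit of the localization method of Lovász and Simonovits (1993). Put $\tilde b=b-Eb$ and suppose that

$$E[g\tilde b]=0,\qquad E[ga\tilde b]\le0.\qquad(6)$$

If $\tau\ge0$ and $1+\tau g\ge0$, then reweighting by $1+\tau g$ preserves $Eb$ and keeps $\mathrm{Cov}(a,b)$ negative.

*Reduction to binary variables.* Discard values of probability zero. If a variable $v$ has three or more values, choose a non-zero $g(v)$ with $Eg=E[g\tilde b]=0$, and choose its sign so that (6) holds. Increase $\tau$ until $1+\tau g$ first vanishes somewhere, and absorb this factor into the prior of $v$. This removes a value.

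Repeat, and substitute constant variables into their gates. We obtain a binary counterexample. By Lemma 1 we may make its gates strictly positive.

*Gates with three arguments.* Such a gate is a star if at most two pairs are signed. It is competitive if its three labels have negative product. Otherwise we can reverse arguments so that all three labels are positive. We then claim that

$$L(x_1,x_2,x_3)=\sum_{v=0}^1K_1(v,x_1)K_2(v,x_2)K_3(v,x_3),\qquad K_i\ge0.\qquad(7)$$

This is a case of a theorem of Allman, Rhodes, Sturmfels and Zwiernik (2015), and has the following short proof. Let $L_0,L_1$ be the slices at $x_1=0,1$. Their determinants are non-negative, and the entrywise ratio $r=L_1/L_0$ is increasing. Thus $\det(L_1-\lambda L_0)$ is non-negative at $\lambda=0$ and non-positive at $\lambda=r(0,0)$.

So $U=L_1-\lambda L_0$ is non-negative and singular for some $\lambda\in[0,r(0,0)]$. Likewise, $U'=L_0-\kappa L_1$ is non-negative and singular for some $\kappa\in[0,1/r(1,1)]$. If $\lambda\kappa<1$, both slices are non-negative combinations of $U$ and $U'$, which gives (7). If $\lambda\kappa=1$, the slices are proportional, and splitting them into rows gives (7).

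We may assume that both terms of (7) are non-zero, by halving one if necessary. Summing out the third argument shows that $\det K_i\det K_j\ge0$ for every pair $i\ne j$. After reversing $v$ if necessary, all three determinants are non-negative. Replacing $L$ by $v$ and the three gates $K_i$, labeled $+$, preserves the distribution of the old variables and the signs of trails. Apply Lemma 1 again.

*A minimal counterexample.* From now on all variables are binary, all priors and gates are strictly positive, and every gate is competitive or a star. Isolated variables other than $a,b$ are discarded. Choose a counterexample with the fewest gates and, subject to this, the fewest edges. We have:

**(M)** In such a network with fewer gates, the trail rule holds for any two distinct variables, with either sign.

Unless other endpoints are named, a trail will run from $a$ to $b$.

*Step 1: each of $a,b$ lies in exactly one gate.* We use the splitting device of Weitz (2006). Suppose that $a$ lies in $d\ge2$ gates. Let $O_i$ be the odds of $b$ when $a$ is set to 1 in the first $i$ gates and to 0 in the others. Since $O_d<O_0$, some $i$ has $O_i<O_{i-1}$. Keep $a$ as an argument of gate $i$ only, with those constants in the others. This is a counterexample with fewer edges. The same argument applies to $b$.

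At least one trail exists, since otherwise $a$ and $b$ are independent. Let $s$ and $t$ be their gates. If $s=t$, the rest of the network acts as a weight in Definition 1, and $\mathrm{Cov}(a,b)\ge0$. Hence $s\ne t$.

Let $H$ be the graph with $a,b$ deleted and an edge $st$ added. Trails correspond to cycles of $H$ through $st$.

*Step 2: $H$ is 2-connected.* Everything outside the block containing $st$ hangs from single vertices of that block or is disconnected from it. Summing it out changes priors and averages gates over some of their arguments. This preserves labels and gate types, so by minimality there is nothing to sum out.

Any two edges of a 2-connected graph lie on a common cycle. Thus every edge of the network lies on a trail.

*Step 3: for each variable $v$ of $H$, the graph $H-v$ has no cut vertex.* Suppose that $w$ is one. Since $s$ and $t$ are adjacent, some component $P$ of $H-v-w$ contains neither of them. It contains a neighbor of $v$, which is a gate. Some trail passes through $P$. Its segment between $v$ and $w$ can be replaced by any path between them with interior in $P$, and the result is again a trail.

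*Case A: $w$ is a gate.* Let $z_1,\dots,z_l$ be its arguments outside $P\cup\{v\}$. Multiply $w$ by the gates and priors in $P$ and sum over the variables in $P$. This gives a gate $w'(v,z)$. The pairs $\{z_i,z_j\}$ keep their labels, because a weight on the other arguments of $w'$ induces a weight on the other arguments of $w$.

Give $\{v,z_i\}$ a sign if all trails from $v$ to $z_i$ with interior in $P\cup\{w\}$ have that sign, and label it $?$ otherwise. To verify such a sign, average $w$ over the other $z_j$ with any non-zero weight. Then apply (M) to the network formed by this gate and $P$, which omits at least one of $s,t$.

If $w$ is a star centered at some $z_i$, then so is $w'$. If its center is elsewhere, $w'$ is a star centered at $v$.

Suppose that $w$ is competitive. By Step 2, all its arguments belong to its signed set. Let $Q$ be any trail within $P\cup\{v\}$ from $v$ to an argument $u$ of $w$. The replacement property shows that $\mathrm{sign}(Q)\delta_u$ is unambiguous and independent of $Q$ and $u$. Call it $\delta_v$. Every pair $\{v,z_i\}$ then has label $-\delta_v\delta_{z_i}$, so $w'$ is competitive.

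A trail of the new network that uses $\{v,z_i\}$ at $w'$ expands into old trails, one for each route from $v$ to $z_i$ considered above. All of these are positive, so the pair is signed and the new trail is positive. Other trails are unchanged. We have a counterexample with fewer gates, a contradiction.

*Case B: $w$ is a variable.* All trails from $v$ to $w$ through $P$ have the same unambiguous sign. Reverse $w$, if necessary, to make it positive. By (M), summing out $P$ gives a gate $K(v,w)$ with $\det K\ge0$. Replacing $P$ by $K$ gives a counterexample with no more gates.

Consider also the network $G'$ obtained by identifying $v$ with $w$ and absorbing the diagonal of $K$ into the prior. In a gate containing both, label the merged variable and another argument $z$ by the common sign of $\{v,z\}$ and $\{w,z\}$, if they have one. Otherwise use $?$. Such a sign is valid, as one sees by raising $v$ and $w$ one at a time. Stars remain stars. Competitive gates remain competitive, the merged variable either joining the signed set or having no signed pair.

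Suppose a trail of $G'$ passes through the merged variable. In each adjacent gate it can be lifted to either of $v,w$ that the gate contains, with $K$ inserted when the two choices differ. All lifts are positive. So the relevant labels agree and the trail is positive. By (M) and continuity, $\mathrm{Cov}(a,b)\ge0$ in $G'$ for every prior on the merged variable.

Return to the counterexample containing $K$. Choose a non-zero $g(v,w)$ that vanishes for $v\ne w$ and satisfies $E[g\tilde b]=0$. If $g$ takes both signs, choose its sign so that (6) holds. Otherwise choose $g\le0$. Reweighting by $-g$ then gives $G'$ with some prior and the same mean of $b$, so (6) holds again.

In both cases $g$ has a negative value. As $\tau$ increases from zero, the determinant of $(1+\tau g)K$ must vanish before a diagonal entry does. At that point the gate factorizes and can be absorbed into two priors. We again have a counterexample with fewer gates. This completes Step 3.

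*Step 4: every gate other than $s,t$ is competitive, with all pairs signed.* Suppose that such a gate $c$ is a star with center $v$. By Step 3, $H-v$ is 2-connected, so some trail passes through $c$ and avoids $v$. That trail is ambiguous, a contradiction. So $c$ is competitive, and by Step 2 all its arguments are in its signed set.

Step 2 also shows that $a$ forms a signed pair with every other argument of $s$, and likewise for $b$ and $t$.

*Step 5: every variable of $H$ lies in exactly two gates.* Suppose that $v$ lies in at least three. Then $H-v$ is 2-connected. Its vertices can therefore be ordered with $s$ first and $t$ last, so that every other vertex has an earlier and a later neighbor (Lempel, Even & Cederbaum, 1967). Let $c_1<c_2<c_3$ be gates containing $v$.

Take an increasing path $Q$ from $s$ through $c_2$ to $t$. Follow a decreasing path from $c_1$ until it first meets $Q$, at $p$. Follow an increasing path from $c_3$ until it first meets $Q$, at $q$. Then $p<c_2<q$. We obtain two internally disjoint routes from $p$ to $q$, one through $c_2$ and one through $v$, joined by the edge $vc_2$.

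These give four trails: through $c_2$ only, through $v$ only, through $c_2$ and then $v$, and through $v$ and then $c_2$. In the product of their signs, every label outside $c_2$ occurs an even number of times. At $c_2$, each of the three pairs among three arguments occurs once. Since $c_2\ne s,t$ is competitive, the product is

$$(-\delta_1\delta_2)(-\delta_1\delta_3)(-\delta_2\delta_3)=-1.$$

This contradicts the positivity of all trails.

*Step 6: the remaining network.* Write $\delta_{cv}$ for the coefficient of $v$ in a gate $c\ne s,t$. Put $\delta_{sv}=-\sigma_s(a,v)$ and $\delta_{tv}=\sigma_t(b,v)$. For a variable $v$ with gates $c,c'$, let $\epsilon_v=-\delta_{cv}\delta_{c'v}$. The sign of a trail equals the product of $\epsilon_v$ over its interior variables. Hence every cycle of $H$ through $st$ has product $+1$.

Any other cycle can be joined to $s$ and $t$ by two disjoint paths. These end at gates, by Step 5. The two arcs of the cycle then give two trails, so this cycle also has product $+1$.

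It follows that $\epsilon_v=\eta_c\eta_{c'}$ for some signs $\eta_c$ with $\eta_s=\eta_t=1$ (Harary, 1953). Multiplying each $\delta_{cv}$ by $\eta_c$ changes no label. We may thus assume that $\delta_{cv}=-\delta_{c'v}$ for every $v$.

Give each gate $c$ its own copy of $v$, equal to $v$ if $\delta_{cv}=1$ and to $1-v$ otherwise. The two copies of each variable sum to one. In these coordinates, the gates other than $s,t$ form an allocation network.

Let $x$ and $y$ be the copies belonging to $s$ and $t$. Let $\mu$ be the product of the other gates and the priors of the variables of $H$. Under $\mu$, the vector $(1-x,1-y)$ consists of the free variables of the allocation network, together with an independent complementary couple for each variable shared by $s$ and $t$. By Theorem 2 it is negatively associated under every field.

Absorb the priors of $a,b$ into $s,t$. Every pair $\{a,x_i\}$ is negative in $s$, and every pair $\{1-b,y_j\}$ is negative in $t$. Apply Lemma 2(ii) first to $t$ and then to $s$. We obtain fields $\pi,\pi'$, decreasing functions $k,k'$ and constants $C,C'>0$ with

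$$\mathrm{Cov}(1-b,a)=C'\,\mathrm{Cov}_{s\pi'\mu}\big(k'(y),a\big)=CC'\,\mathrm{Cov}_{\pi\pi'\mu}\big(k'(y),k(x)\big)\le0.$$

Thus $\mathrm{Cov}(a,b)\ge0$, and no counterexample exists. □

**Theorem 4 (completeness and complexity)** *A negative or ambiguous trail permits negative covariance, and the positivity of all trails can be decided in polynomial time.*

**Proof:** Given such a trail, resolve its labels $?$ so that its sign is negative. Make every gate off the trail constant. Represent values by integers, and make each gate on the trail equal to $\exp(\sigma uv)$, where $u,v$ are its two arguments on the trail and $\sigma$ is their sign.

Every other pair has zero determinant in Definition 1, so all labels are valid. Concentrate each prior on two values. The trail becomes a binary Markov chain whose ends are strictly negatively correlated.

For the algorithm, a pair $\{u,v\}$ at a gate $c$ is used by some trail exactly when $\{u,v\}$ and $\{a,b\}$ are joined by two disjoint paths avoiding $c$. Test every pair labeled $?$ by a maximum flow computation. If one is used, reject.

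Otherwise these labels may be replaced arbitrarily. By admissibility, we can then write the labels of each gate as $\sigma(i,j)=\epsilon\delta_i\delta_j$ with $\epsilon=\pm1$. Replace the edge from the gate to argument $i$ by a path of the following length:

| | $\delta_i=1$ | $\delta_i=-1$ |
|---|---|---|
| $\epsilon=-1$ | 1 | 3 |
| $\epsilon=1$ | 2 | 4 |

A passage through a gate now has length $0$ modulo 4 if it is positive, and $2$ modulo 4 if it is negative. So a trail is positive exactly when its length is divisible by 4.

Arkin, Papadimitriou and Yannakakis (1991) give a polynomial algorithm that decides whether all simple paths between two vertices of an undirected graph have a prescribed length modulo a fixed integer. Applying it completes the test. □
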